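\documentclass[12pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,natbib,microtype,parskip,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\setcitestyle{authoryear,round,semicolon,aysep={}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\cl}{cl}
\title{\bfseries Statistical Gains from Looping at Matched Memory and Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A looped network revisits its parameters, whereas an untied network passes
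through them once. The known minimax advantage of looping counts real
coefficients and leaves computation free. It disappears when memory is
counted in bits. We prove an advantage that survives when bits and
computation are both matched. The networks are sparsely routed, as in
mixture-of-experts models, and the targets apply an unknown transition table
$K$ times. A loop needs one copy of the table. We show that an untied network
making a comparable number of expert calls needs the memory of $\Omega(K)$
copies, whatever its encoding, depth, routing rule, or activation precision.
For fixed odd $K$, the exact requirement for identifying the final state with
vanishing error is $(K+1)/2$ copies. For a multiresolution family of such
targets, we determine the minimax squared Hellinger risk with $n$
observations, $B$ bits, and $T$ loop iterations. It has order
$n^{-\alpha/(1+\alpha)}+\{B\min(T,K)/K\}^{-\alpha}$ and is attained by sieve
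maximum likelihood. The loop-to-untied risk ratio can be polynomially small
in $n$. The lower bounds use no complexity-theoretic assumption.
\end{abstract}

\section{Introduction}

Looped networks are meant to save memory by applying the same parameters
several times. \citet{ts26a} gave this idea a statistical form. Under a fixed
cap on real coefficients, a looped estimator attains the H\"older minimax
rate up to a logarithmic factor, while every untied estimator has worst-case
risk bounded away from zero. Their loop stores a growing table in the digits
of its coefficients and uses far more computation than its competitor. They
therefore ask what happens when precision and computation are constrained as
well. For smooth targets, counting bits is already enough to remove the gain:
the two families then have the same worst-case risk order
\citep[Proposition~4.5]{ts26b}.

This leaves open whether looping can lower minimax risk when both families
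have the same memory and the same computation. The question concerns sparse
networks. A dense untied network spends about one operation per parameter, so
matching both resources leaves no room for a second iteration. A
mixture-of-experts network calls only a few experts on each input. At the
same cost, it can either give every layer its own experts or revisit a common
pool. Experiments on this choice have led to different conclusions.
\citet{lee26} and \citet{smelt26} report benefits from looping sparse models.
\citet{looptitan26} find little benefit at matched budgets, and argue that an
untied model can obtain the same depth by spreading its experts over more
layers.

We study the question for targets that follow $K$ successive transitions, or
hops, in an unknown table. Multi-hop questions about stored facts and the runs
of a finite automaton have this form. Memory is the number of trainable bits.
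Computation is the number of expert calls on one input. All other operations
are free, so the lower bounds do not depend on a particular block design.

\paragraph{Main finding.}
On these targets, an untied network cannot trade experts for depth without
loss. Suppose that the table has $S$ bits and that the network makes $O(K)$
expert calls in $T$ passes through its parameters. The untied case is $T=1$.
In the sparse regime of Assumption~\ref{ass:sparse}, accurate prediction is
possible with
\[
 B\asymp S\max\{1,K/T\}
\]
bits, and impossible with a small constant times that number. Theorem~\ref{thm:storage}
shows more: the correlation with a random target decays exponentially in
$K/(1+TB/S)$, up to a vanishing remainder.

Theorem~\ref{thm:risk} converts this into a risk law. The target family
contains tables of all sizes, and an exponent $\alpha>0$ determines how rarely
the large ones are queried. For Gaussian, Laplace, and binary responses, the
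optimal worst-case squared Hellinger risk is
\[
 R(n,B,T)\asymp n^{-\alpha/(1+\alpha)}
 +\left\{\frac{B\min(T,K)}{K}\right\}^{-\alpha},
\]
provided that $n$ and $B$ exceed a fixed power of $K$ and of the expert size.
Up to $T=K$, looping thus multiplies the useful memory by $T$. It does so
without extra precision, extra expert calls, or extra estimation error. The
number of hops may grow as a power of $n$, in which case the two families have
different polynomial rates.

It may seem evident that an untied network must store every entry once per
hop. This is false. Theorem~\ref{thm:constant} gives a layout with $(K+1)/2$
copies and proves that, for odd $K$, no encoding does better. The gain from
looping is therefore already a factor of two at three hops.

\paragraph{Relation to existing work.}
\citet{ts26b} and \citet{liang26} obtain sharp rates for dense looped ReLU
networks on smooth targets. The latter's rate also depends on the product of
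storage and iterations. That product counts digits extracted from real
weights, and it is capped by the number of stored bits. The lower bounds in
these papers and in \citet{ts26a} compare the sizes of function classes, as
does the multi-hop bound of \citet{ravfogel26}. Counting cannot give our
separation, because the untied network already has enough bits to describe
every target.

The closest statement to ours is a hypothesis of \citet{johnston25}, who build
on \citet{wang24}. From capacity measurements, they argue that a Transformer
must learn each fact twice to answer two-hop questions in one forward pass.
\citet{zhu25} find that looping improves the use of stored facts but not the
number stored per parameter. We prove that replication of order $K$ is
necessary under sparse routing.

Our networks are static cell-probe data structures \citep{yao81} whose probes
must follow the order of memory. Lower bounds for pointer chasing
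\citep{nw93,mao24} assume that the parties hold prescribed parts of the raw
table. Here each expert may be any function of the entire table. Coding can
remove the need for replication when addresses are known in advance
\citep{ikos04}, so the proof has to use the dependence of each address on the
previous answer. It combines three known ideas: cell sampling
\citep{siegel04,ptw10,larsen12}, decorrelation by random conditioning
\citep{montanari08,rt12}, and restriction to a spread distribution
\citep{glmwz16,alwz21}. The new steps are an exponential tail bound on the
number of hops that stay correlated and a bound on the progress made within
one stretch of memory. We know of no earlier minimax separation between
looped and untied estimation with both bits and computation matched.

\paragraph{Organization.}
Section~\ref{sec:setting} defines the networks, targets, and risk.
Section~\ref{sec:storage} determines the memory needed for one table, and
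Section~\ref{sec:risk} derives the risk law. Section~\ref{sec:discussion}
discusses its scope. All proofs are in the appendices.

\section{Looped estimation under memory and computation budgets}
\label{sec:setting}

\paragraph{Notation.}
Write $[r]=\{1,\ldots,r\}$ and $x\wedge y=\min\{x,y\}$. Logarithms, entropy
$H$, mutual information $I$, and divergence $\KL$ are in base two. The
constants $C,c>0$ may change between lines, and $\lesssim$ and $\asymp$ denote
comparisons up to such constants. Distances between laws on finite sets are in
total variation.

\subsection{Looped and untied routed networks}

\begin{definition}[Routed network]\label{def:network}
The parameter $\theta$ consists of a dense part $\theta_0\in\{0,1\}^{B_0}$ and
experts $\theta_1,\ldots,\theta_M\in\{0,1\}^w$. It meets the memory budget $B$
if $B_0+Mw\le B$. An architecture is a deterministic rule that receives $x$
and $\theta_0$, reads at most $A$ experts, and returns
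$f_\theta(x)\in[-1,1]$. Each expert index, and the output, may be any function
of $x$, $\theta_0$, and the experts already read. The network makes $T$
\emph{passes} if its sequence of indices always splits into at most $T$
strictly increasing runs. It is \emph{untied} if $T=1$.
\end{definition}

Consider a stack in which each layer selects from its own experts, using the
state produced by earlier layers. Numbering the experts layer by layer makes
this an untied network. The number of layers and tokens, the sizes of the
pools, and the attention pattern are unrestricted, and $A$ counts the experts
called over all tokens. Router, attention, and embedding weights belong to
$\theta_0$, which every layer may use at no charge. Looping the stack $T$ times
gives $T$ passes. So does generating $T-1$ intermediate tokens.

The architecture is fixed before the data are seen. Data-dependent selection
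among architectures is included by recording the selection in $\theta_0$.

\subsection{Compositional targets}

Let $m$ be a power of two, and identify the $m$ states with
$\mathbb F_2^{\log m}$. A \emph{table} $g=(g_a)_{a\in[r]}$ assigns a
permutation $g_a$ of the states, called a row, to each of $r$ symbols. Listing
its entries takes
\[
 S=rm\log m
\]
bits. A query $x=(z_0,a_1,\ldots,a_K,y)$ contains an initial state, $K$
symbols, and a vector $y\in\mathbb F_2^{\log m}$. The target is a parity of
the final state:
\begin{equation}\label{eq:target}
 z_t=g_{a_t}(z_{t-1})\quad(1\le t\le K),\qquad
 f_g(x)=(-1)^{y\cdot z_K}.
\end{equation}
We call the transition from $z_{t-1}$ to $z_t$ \emph{hop} $t$. For a single
table, inner products and norms refer to the uniform law on queries, and
$\E_g$ averages over independent uniform rows.

To obtain a nonparametric family, fix $\alpha>0$ and an integer
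$\lambda\ge2000$. Level $\ell\ge1$ has its own table, with $m_\ell=2^\ell$
states, $r_\ell=m_\ell^\lambda$ symbols, and
$S_\ell=\ell\,2^{(\lambda+1)\ell}$ bits. The covariate law $\mu$ selects level
$\ell$ with probability $\mu_\ell\propto S_\ell^{-\alpha}$ and then draws a
uniform query at that level. The family $\cF_K$ consists of the functions
given by \eqref{eq:target} at every level. The best squared error obtainable
from $N$ bits of description has order $N^{-\alpha}$, so $\alpha$ plays the
role of $2s/d$ for a H\"older class.

\subsection{Likelihood risk}

We observe $n$ independent pairs $(X_i,Y_i)$ with $X_i\sim\mu$. Given $X_i$,
the response is Gaussian or Laplace with location $f_0(X_i)$ and fixed known
scale, or Bernoulli with logit $f_0(X_i)$. Write $\mathbb P_f$ for the law of
one pair, $p_f$ for its density, and
$h^2(\mathbb P_f,\mathbb P_{f'})=\int(\sqrt{p_f}-\sqrt{p_{f'}})^2$. For
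functions with values in $[-1,1]$,
\begin{equation}\label{eq:metric}
 h^2(\mathbb P_f,\mathbb P_{f'})\asymp\|f-f'\|_{L^2(\mu)}^2,\qquad
 \KL(\mathbb P_f\Vert\mathbb P_{f'})\lesssim\|f-f'\|_{L^2(\mu)}^2.
\end{equation}
These comparisons hold at each covariate value \citep[Appendix~C]{ts26a}, and
hence for every $\mu$. Define
\[
 R(n,B,T)=\inf\ \sup_{f_0\in\cF_K}
 \E_{f_0}h^2(\mathbb P_{f_0},\mathbb P_{f_{\widehat\theta}}).
\]
The infimum is over all estimators $\widehat\theta$ and all $T$-pass
architectures with budget $B$, expert size $w$, at most $A$ reads, and
$B_0\le B^{1-1/(3\lambda)}$. The untied benchmark is $R(n,B,1)$.

\section{Memory requirements of looped and untied networks}
\label{sec:storage}

\subsection{Representation by copies}

\begin{proposition}[Upper bound]\label{prop:upper}
If $w\ge\log m$, then a $T$-pass architecture with no dense part, at most $2K$
reads, and at most $\lceil K/T\rceil(S+w)$ bits computes $z_K$, and hence
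$f_g$, for every table and query.
\end{proposition}

For $T=K$, this is one memory layer with a fixed routing rule, applied $K$
times. Its state consists of the current $z_t$ and the unread part of the
query.

\subsection{A lower bound for arbitrary encodings}

\begin{assumption}[Sparse routing]\label{ass:sparse}
The number $m$ exceeds an absolute constant, and
\begin{gather*}
 r\ge m^{40},\qquad K\le m^{1/100},\qquad K\log r\le m^{3/4},\\
 Aw\le m^{3/4},\qquad B_0\le rm^{3/4},\qquad
 A\log m\le10^{-3}K\log r.
\end{gather*}
\end{assumption}

The first line restricts the shape of the problem. The second says that one
query reads less than a row, that the dense part is smaller than the table,
and that the number of reads is comparable to the number of hops. Any fixed
multiple of the loop's $2K$ reads is allowed once $\log r/\log m$ is large
enough. When $A=O(K)$ and $w\asymp m^{2/3}$, the dense part can hold a router
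key of $\sqrt w$ bits for each of $KS/w$ experts. At the other extreme, $w=1$
measures computation by the number of parameter bits read. A loop reads
$K\log m$ bits, and the assumption allows many more when $\log r\gg\log^2m$.

\begin{theorem}[Memory--iteration lower bound]\label{thm:storage}
There are absolute constants $C,c>0$ such that, under
Assumption~\ref{ass:sparse}, every $T$-pass architecture with budget $B$
satisfies
\begin{equation}\label{eq:storage}
 \E_g\max_\theta\langle f_\theta,f_g\rangle
 \le2\exp\left\{-\frac{cK}{1+TB/S}\right\}+Cm^{-1/50}.
\end{equation}
\end{theorem}

The parameter is chosen with full knowledge of $g$, so the bound covers every
fitting rule and sample size. If $K\to\infty$, an untied network with $o(KS)$
bits does asymptotically no better than guessing, while a loop with $S+w$ bits
is exact. For bounded $K$ or large $T$, the relevant obstruction is the
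information in the table.

\begin{lemma}[Information requirement]\label{lem:information}
Suppose that $m$ is sufficiently large, $r\ge m$, and $K\log r\le m$. If $g$
is uniform and a random function $\widehat f$ with values in $[-1,1]$ has
$I(g;\widehat f)\le S/20$, then $\E\langle\widehat f,f_g\rangle\le3/4$.
\end{lemma}

\begin{corollary}[Order of the memory requirement]\label{cor:order}
There is an absolute constant $c_1\in(0,1)$ such that, under
Assumption~\ref{ass:sparse}, every $T$-pass architecture with
$B(T\wedge K)\le c_1KS$ has $\E_g\min_\theta\|f_\theta-f_g\|_2^2\ge1/16$.
\end{corollary}

\subsection{The leading constant}

The constant $c_1$ is very small. For a fixed number of hops, the same method
gives the leading constant for vanishing error. Here the network returns a
state instead of a number. Its error is the probability that this state
differs from $z_K$, for a uniform table and query and the best choice of
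$\theta$ given $g$.

\begin{theorem}[Number of copies in an untied network]\label{thm:constant}
Fix $K$, and let $m\to\infty$ with
\[
 A\ge5K,\qquad A\log m=o(\log r),\qquad w\ge2\log r,\qquad Aw=m^{o(1)}.
\]
Consider untied architectures with $B_0\le r$.

\emph{(i)} If $B\le(\lceil K/2\rceil-\delta)S$ for a fixed $\delta>0$, then the
error is bounded away from zero.

\emph{(ii)} Some architecture with $B=\{(K+1)/2+o(1)\}S$ has error at most
$K/m$.
\end{theorem}

The two bounds agree for odd $K$. The layout in (ii) alternates sweeps that
store the entries with $g_a(z)>z$ and sweeps that store those with $g_a(z)<z$.
It answers two-hop questions with $3/2$ copies of the table.

\section{Risk under common budgets}\label{sec:risk}

\subsection{Main result: the risk law}

Put $N=n^{1/(1+\alpha)}\wedge\{B(T\wedge K)/K\}$, and let $\ell_*$ be the
largest level with $\sum_{\ell\le\ell_*}S_\ell\le N/4$. The sieve
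$\mathcal C_n$ consists of the functions that have the form \eqref{eq:target}
up to level $\ell_*$ and vanish above it. The sieve maximum likelihood
estimator (MLE) maximizes the likelihood over this finite class.

\begin{theorem}[Minimax risk at matched memory and computation]\label{thm:risk}
Fix $\alpha$, $\lambda$, and one of the three likelihood models. There is a
constant $C_2$ such that the following holds. Let $K,T\ge1$,
$2K\le A\le\lambda K/1000$, $w\ge\log B$, and $n\wedge B\ge(2Kw)^{C_2}$. Then
\begin{equation}\label{eq:risk}
 R(n,B,T)\asymp
 \underbrace{n^{-\alpha/(1+\alpha)}}_{\text{sampling}}
 +\underbrace{\left\{\frac{B(T\wedge K)}K\right\}^{-\alpha}}_{\text{representation}}.
\end{equation}
The constants depend only on $\alpha$, $\lambda$, and the model. The sieve MLE
attains this order in a network with $2K$ reads and no dense part.
\end{theorem}

\subsection{Looped and untied risk comparison}

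\begin{corollary}[Risk separation]\label{cor:separation}
Under the conditions of Theorem~\ref{thm:risk}, if $B\le n^{1/(1+\alpha)}$,
then
\[
 \frac{R(n,B,T)}{R(n,B,1)}\asymp(T\wedge K)^{-\alpha}.
\]
In particular, take $B=\lfloor n^{1/(1+\alpha)}\rfloor$,
$w=\lceil\log B\rceil$, and $T=K=\lceil n^\gamma\rceil$, with $\gamma>0$ fixed
and sufficiently small. The looped sieve MLE has worst-case risk of order
$n^{-\alpha/(1+\alpha)}$. Every untied estimator with the same budgets has
worst-case risk at least of order $n^{-\alpha/(1+\alpha)+\alpha\gamma}$.
\end{corollary}

The sampling term in \eqref{eq:risk} is a lower bound for every
$[-1,1]$-valued estimator, with or without a budget. Reaching it takes order
$n^{1/(1+\alpha)}$ bits for a loop with $T=K$ and order $Kn^{1/(1+\alpha)}$
bits for an untied network.

\section{Discussion}\label{sec:discussion}

The gain proved here comes from access to parameters. A loop can consult an
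entry at the moment its address becomes known. An untied network may by then
have passed the place where the entry is stored, and no encoding avoids this
at less than a constant fraction of the cost of copying.

\paragraph{Choice of targets.}
Some departure from H\"older classes is needed, in view of \citet{ts26b}.
When $K$ is bounded, \eqref{eq:risk} also shows that looping changes the risk
by at most a constant factor. The result is therefore compatible with both
sets of experiments in the Introduction. It suggests that the benefit should
grow with the number of dependent recalls per prediction. The condition
$r\ge m^{40}$ does not confine the phenomenon to large alphabets. Reading each
symbol in two halves embeds our problem in a transition table with $\sqrt r$
symbols, $m(1+\sqrt r)$ states, and $2K$ hops.

\paragraph{Optimization.}
The lower bounds hold for every training method. The upper risk bound concerns
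an exact likelihood maximizer, and we make no claim that it can be computed
efficiently.

\paragraph{Scope and future directions.}
The results are asymptotic, and their exponents have not been optimized. They
do not cover an untied network that reads most of its parameters on every
input. Such a network could load the whole table into its state, so a lower
bound would have to restrict the state as well. Our limit on $A$ is the usual
limit of cell sampling. For even $K$, the constant in
Theorem~\ref{thm:constant} is determined only to within $1/2$.

\begin{thebibliography}{99}\small
\bibitem[Alweiss et~al.(2021)]{alwz21}
Alweiss, R., Lovett, S., Wu, K. and Zhang, J. (2021), Improved bounds for the
sunflower lemma, \emph{Annals of Mathematics} 194, 795--815.
\bibitem[Carlen et~al.(2006)]{cll06}
Carlen, E., Lieb, E.~H. and Loss, M. (2006), An inequality of Hadamard type for
permanents, \emph{Methods and Applications of Analysis} 13, 1--17.
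\bibitem[G\"o\"os et~al.(2016)]{glmwz16}
G\"o\"os, M., Lovett, S., Meka, R., Watson, T. and Zuckerman, D. (2016),
Rectangles are nonnegative juntas, \emph{SIAM Journal on Computing} 45,
1835--1869.
\bibitem[Ishai et~al.(2004)]{ikos04}
Ishai, Y., Kushilevitz, E., Ostrovsky, R. and Sahai, A. (2004), Batch codes and
their applications, \emph{STOC}.
\bibitem[Johnston et~al.(2025)]{johnston25}
Johnston, D., Sanz, S. and Belrose, N. (2025), Examining two hop reasoning
through information content scaling, arXiv:2502.03490.
\bibitem[Larsen(2012)]{larsen12}
Larsen, K.~G. (2012), Higher cell probe lower bounds for evaluating
polynomials, \emph{FOCS}.
\bibitem[Lee et~al.(2026)]{lee26}
Lee, R., Biloki, J., Hu, E.~J. and May, J. (2026), Sparse layers are critical
to scaling looped language models, arXiv:2605.09165.
\bibitem[Liang and Chen(2026)]{liang26}
Liang, E. and Chen, M. (2026), How much can loops replace parameters? Sharp
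parameter--computation frontiers for looped neural networks, arXiv:2612.29078.
\bibitem[Mao et~al.(2024)]{mao24}
Mao, X., Yang, G. and Zhang, J. (2024), Gadgetless lifting beats round
elimination: improved lower bounds for pointer chasing, arXiv:2411.10996.
\bibitem[Montanari(2008)]{montanari08}
Montanari, A. (2008), Estimating random variables from random sparse
observations, \emph{European Transactions on Telecommunications} 19, 385--403.
\bibitem[Nisan and Wigderson(1993)]{nw93}
Nisan, N. and Wigderson, A. (1993), Rounds in communication complexity
revisited, \emph{SIAM Journal on Computing} 22, 211--219.
\bibitem[Panigrahy et~al.(2010)]{ptw10}
Panigrahy, R., Talwar, K. and Wieder, U. (2010), Lower bounds on near neighbor
search via metric expansion, \emph{FOCS}.
\bibitem[Raghavendra and Tan(2012)]{rt12}
Raghavendra, P. and Tan, N. (2012), Approximating CSPs with global cardinality
constraints using SDP hierarchies, \emph{SODA}.
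\bibitem[Ravfogel et~al.(2026)]{ravfogel26}
Ravfogel, S., Yehudai, G., Bruna, J. and Bietti, A. (2026), Geometric factual
recall in Transformers, arXiv:2605.12426.
\bibitem[Siegel(2004)]{siegel04}
Siegel, A. (2004), On universal classes of extremely random constant-time hash
functions, \emph{SIAM Journal on Computing} 33, 505--543.
\bibitem[Tian and Shen(2026a)]{ts26a}
Tian, X. and Shen, X. (2026a), Statistical gains from looped estimation under
parameter budgets, arXiv:2609.25778.
\bibitem[Tian and Shen(2026b)]{ts26b}
Tian, X. and Shen, X. (2026b), When does looping help? Adaptive depth and risk
reversal in neural networks, arXiv:2612.36453.
\bibitem[Z.~Tian et~al.(2026)]{looptitan26}
Tian, Z., Lu, Y., Wu, X., Zou, N., Hu, X., Wang, G. and Sun, Q. (2026),
LoopTitan: what does parameter revisit buy a mixture-of-experts?,
arXiv:2611.34821.
\bibitem[Wang et~al.(2024)]{wang24}
Wang, B., Yue, X., Su, Y. and Sun, H. (2024), Grokked Transformers are implicit
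reasoners: a mechanistic journey to the edge of generalization,
arXiv:2405.15071.
\bibitem[Wang et~al.(2026)]{smelt26}
Wang, S., Zhang, G., Luo, K. et al. (2026), SMELT: scaling laws for
compute-matched MoE looped Transformers, arXiv:2609.01343.
\bibitem[Yao(1981)]{yao81}
Yao, A.~C.-C. (1981), Should tables be sorted?, \emph{Journal of the ACM} 28,
615--628.
\bibitem[Zhu et~al.(2025)]{zhu25}
Zhu, R.-J. et al. (2025), Scaling latent reasoning via looped language models,
arXiv:2510.25741.
\end{thebibliography}

\section*{Supplementary Appendices}
Appendix~\ref{app:tools} contains three general tools.
Appendix~\ref{app:main} proves the upper bounds and derives the risk law from
Theorem~\ref{thm:storage}. Appendix~\ref{app:aux} analyzes what an untied
network can know partway through its memory. Appendix~\ref{app:lower} uses
that analysis to prove Theorems~\ref{thm:storage} and~\ref{thm:constant}(i).

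\appendix
\section{General information and counting tools}\label{app:tools}

\begin{lemma}[Random permutations]\label{lem:perm}
Let $\pi$ be a uniform permutation of $m$ points.

\emph{(i)} If $u$ distinct points each have a list of at most $q$ allowed
images, then $\pi$ respects all the lists with probability at most $(eq/m)^u$.

\emph{(ii)} For any random permutation $\pi'$, the divergences between laws
satisfy $\sum_z\KL\{\pi'(z)\Vert\pi(z)\}\le2\KL(\pi'\Vert\pi)$.
\end{lemma}
\begin{proof}
Part (i) follows from $m!/(m-u)!\ge(m!)^{u/m}\ge(m/e)^u$. The permanent
inequality of \citet{cll06} states that
$\E\prod_z\varphi_z(\pi(z))\le\prod_z\{\E\varphi_z(\pi(z))^2\}^{1/2}$ for
nonnegative functions $\varphi_z$. Let $\varphi_z^2$ be the density of
$\pi'(z)$ relative to the uniform law, so that the right side is one. The
variational formula for divergence gives
$\E\log\prod_z\varphi_z(\pi'(z))\le\KL(\pi'\Vert\pi)$, which is (ii).
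\end{proof}

For a law $\nu$ of finite-valued variables $(G_a)_{a\in[r]}$ and an integer
$k\ge1$, put
\[
 \Delta(\nu)=\frac1k\,\E\Big\{\sum_{i=1}^kH_\nu(G_{v_i})
 -H_\nu(G_{v_1},\ldots,G_{v_k})\Big\}\ge0,
\]
where the expectation is over independent uniform symbols $v_1,\ldots,v_k$.
The next lemma is a form of the pinning argument of \citet{montanari08} and
\citet{rt12}.

\begin{lemma}[Pinning]\label{lem:pin}
\emph{(i)} For every function $Z$ of $(G_a)$,
$r^{-1}\sum_aI_\nu(G_a;Z)\le H_\nu(Z)/k+\Delta(\nu)$.

\emph{(ii)} Suppose that $H_\nu(G_a)\le h$ for all $a$. Draw $i$ uniformly from
$\{0,\ldots,L-1\}$, and let $Q$ be a list of $ik$ independent uniform symbols.
Then the conditional law $\nu'$ of $(G_a)$ given $(Q,G_Q)$ has
$\E\Delta(\nu')\le h/L$.
\end{lemma}
\begin{proof}
Subadditivity gives
$\sum_iH(G_{v_i}\mid Z)\ge H(G_{v_1},\ldots,G_{v_k})-H(Z)$. Averaging over the
$v_i$ proves (i). For (ii), let $h_u$ be the mean conditional entropy of a
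uniformly chosen variable given $u$ independently chosen ones. It is
nonincreasing in $u$ and lies in $[0,h]$. By the chain rule,
$\E\{\Delta(\nu')\mid i\}\le h_{ik}-h_{(i+1)k}$. These bounds telescope.
\end{proof}

Pinning makes a typical hop nearly independent of the others. We need the
event that many hops fail to be so to have exponentially small probability.

\begin{lemma}[Few dependent coordinates]\label{lem:closure}
Let $\cl$ be an inclusion-preserving map on subsets of $[r]$ such that
\begin{equation}\label{eq:closure}
 |\cl(U)|\le\Gamma(r^{1/2}|U|+r^{3/4})\quad\text{for all }U,
\end{equation}
where $\Gamma\ge1$ and $22\Gamma K^2\le r^{1/8}$. For independent uniform
$a_1,\ldots,a_K$ and an integer $u\ge1$, the probability that at least $u$
indices $t$ satisfy $a_t\in\cl(\{a_s:s\ne t\})$ is at most $2^Kr^{-u/8}$.
\end{lemma}
\begin{proof}
Fix a set $\mathcal I$ of $u$ indices, and let $\mathcal B\subseteq[r]^K$
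contain the sequences with the stated property at every $t\in\mathcal I$. It
suffices to show that $|\mathcal B|\le r^{K-u/8}$. Suppose otherwise, and let
$\mathbf a$ be uniform on $\mathcal B$.

Choose $U\subseteq[K]$, maximal under inclusion, for which some value $v$ has
$\Pr(\mathbf a_U=v)\ge r^{-7|U|/8}$. The empty set qualifies. This probability
is less than $r^{u/8-|U|}$, so $|U|<u$. Pick $t\in\mathcal I\setminus U$, and
condition from now on on $\mathbf a_U=v$. By maximality, each value of
$\mathbf a_{U'}$ has probability less than $r^{-7|U'|/8}$ for every nonempty
$U'$ disjoint from $U$.

Call a symbol $a$ popular if $\Pr(\mathbf a_t=a)\ge1/(2r)$. The popular symbols
have total probability at least $1/2$, so there are at least $r^{7/8}/2$ of
them. Put $F=[K]\setminus(U\cup\{t\})$. Given $\mathbf a_t=a$ with $a$ popular,
each value of $\mathbf a_{U'}$, for nonempty $U'\subseteq F$, has probability
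at most
\[
 2r\cdot r^{-7(|U'|+1)/8}\le(2r^{-3/4})^{|U'|}.
\]
Independently for each $s\in F$, form $\Sigma_s\subseteq[r]$ by keeping each
symbol with probability $q=2Kr^{-3/4}\le1$. As a function of these sets, define
\[
 N_a=q^{-|F|}\Pr(\mathbf a_s\in\Sigma_s\text{ for all }s\in F\mid\mathbf a_t=a).
\]
Then $\E N_a=1$. For two independent draws $\mathbf a,\mathbf a'$ from this
conditional law,
\[
 \E N_a^2=\E q^{-|\{s\in F:\,\mathbf a_s=\mathbf a'_s\}|}
 \le\sum_{U'\subseteq F}(2r^{-3/4}/q)^{|U'|}\le(1+1/K)^K\le e.
\]
Hence $\Pr(N_a>0)\ge1/e$. Let $\Sigma$ be the union of the $\Sigma_s$ and the
entries of $v$. If $N_a>0$, monotonicity gives $a\in\cl(\Sigma)$. Thus
$\E|\cl(\Sigma)|\ge r^{7/8}/(2e)$. But $\E|\Sigma|\le3K^2r^{1/4}$, so
\eqref{eq:closure} gives $\E|\cl(\Sigma)|\le4\Gamma K^2r^{3/4}$. Since
$8e<22$, this is a contradiction.
\end{proof}

\section{Proofs of the main results}\label{app:main}

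\subsection{Proofs for Section~\ref{sec:storage}}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Store $\lceil K/T\rceil$ consecutive copies of the table, each padded to a
whole number of experts. An entry occupies at most two adjacent experts, at an
address determined by $(a,z)$. In each pass, perform one hop in each copy until
all $K$ hops are done.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:information}]
Fix $\phi$ with values in $[-1,1]$. For each $(z_0,a_1,\ldots,a_K)$, list the
states $z$ with $\E_y\phi(x)(-1)^{y\cdot z}\ge1/4$. By Parseval's identity, each
list has at most $16$ members. If $\langle\phi,f_g\rangle\ge1/2$, then $z_K$ is
in its list for at least a quarter of these tuples. There are then a suffix
$(a_2,\ldots,a_K)$, a permutation $\pi$ (the composite of its rows), and a set
of $rm/4$ pairs $(a_1,z_0)$ on which $\pi(g_{a_1}(z_0))$ is in the list. A union
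bound and Lemma~\ref{lem:perm}(i) give
\[
 \Pr\nolimits_g\{\langle\phi,f_g\rangle\ge1/2\}
 \le r^K\,m!\,2^{rm}(16e/m)^{rm/4}\le2^{-S/5}.
\]
Apply data processing to the indicator of $\langle\widehat f,f_g\rangle\ge1/2$,
under the joint law and under the product of its marginals. This bounds the
probability of the event by $\{I(g;\widehat f)+1\}/(S/5)\le1/2$. The expected
correlation is therefore at most $3/4$.
\end{proof}

Since $\|f_g\|_2=1$, we have
$\|\widehat f-f_g\|_2\ge1-\langle\widehat f,f_g\rangle$. By Jensen's
inequality,
\begin{equation}\label{eq:corr}
 \E\langle\widehat f,f_g\rangle\le3/4
 \quad\Longrightarrow\quad\E\|\widehat f-f_g\|_2^2\ge1/16.
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:order}]
Choose $K_0\ge1$ with $2e^{-cK_0/2}\le1/2$, where $c$ is the constant in
\eqref{eq:storage}, and put $c_1=1/(20K_0)$. If $K\le K_0$ or $T\ge K$, then
$B\le S/20$, and Lemma~\ref{lem:information} applies to the best approximant.
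Otherwise $1+TB/S\le2K/K_0$, and the right side of \eqref{eq:storage} is at
most $3/4$. In both cases \eqref{eq:corr} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:constant}(ii)]
Order the states. An upward sweep has one section for each state $z$, in
increasing order. The section stores the values $g_a(z)$ that exceed $z$. A
downward sweep has its sections in decreasing order and stores the values
below $z$. Lay out $K+1$ alternating sweeps, starting with the direction that
has fewer entries. The values take at most $(K+1)S/2$ bits.

Each section begins with two experts for every group of $w$ symbols. The first
flags the symbols that are present. The second gives the position of the
group's first value. The packed values follow all these headers. Headers and
padding take $O(Krm)=o(S)$ bits. The dense part holds the starting direction
and the $(K+1)m$ section addresses, which take fewer than $r$ bits.

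At state $z$ with next symbol $a$, read the flag in section $z$ of the current
sweep. If the entry is absent, go to section $z$ of the next sweep, where it is
present unless $g_a(z)=z$. Read the entry. The section of the new state lies
later in the same sweep, so the reads are increasing. A hop uses at most five
reads and advances by at most one sweep. The procedure therefore succeeds
unless some hop is a fixed point. Each $z_{t-1}$ is uniform given the table and
the symbols, so this has probability at most $K/m$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:risk}}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
The right side of \eqref{eq:risk} has order $N^{-\alpha}$. The ratios
$S_{\ell+1}/S_\ell$ lie in $[2^{\lambda+1},2^{\lambda+2}]$. By increasing $C_2$,
we may assume that $N$ exceeds any given power of $2Kw$.

\emph{Upper bound.} Concatenate the tables up to level $\ell_*$, and copy them
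as in Proposition~\ref{prop:upper}. This realizes $\mathcal C_n$ with $2K$ reads
and at most $\lceil K/T\rceil(N/4+w)\le B$ bits. Let $\bar f_0\in\mathcal C_n$
agree with $f_0$ up to level $\ell_*$. For $f\in\mathcal C_n$, the ratio
$p_f/p_{\bar f_0}$ equals one above that level. Hence
\[
 \E_{f_0}\prod_{i=1}^n\{(p_f/p_{\bar f_0})(X_i,Y_i)\}^{1/2}
 =\{1-h^2(\mathbb P_f,\mathbb P_{\bar f_0})/2\}^n.
\]
Since $|\mathcal C_n|\le2^N$, Markov's inequality and a union bound show that
the sieve MLE has
$\Pr\{h^2(\mathbb P_{\widehat f},\mathbb P_{\bar f_0})>t\}\le2^Ne^{-nt/2}$.
Integrating and adding the omitted levels bounds its risk by
\[
 2(N+1)/n+2\sum_{\ell>\ell_*}\mu_\ell\lesssim N^{-\alpha}.
\]

\emph{Lower bound.} Let $\ell$ be the first level with $S_\ell\ge C_*N$, for a
large constant $C_*\ge1/c_1$. Then $\mu_\ell\asymp N^{-\alpha}$. Draw the table
$g$ at this level uniformly, and fix the others. By \eqref{eq:metric}, it
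suffices to bound the mean squared error at level $\ell$ below by $1/16$.

Since $m_\ell\ge N^{1/(\lambda+2)}$ and $r_\ell=m_\ell^\lambda$, all conditions
of Assumption~\ref{ass:sparse} hold, except possibly the one on $B_0$. If
$N=n^{1/(1+\alpha)}$, then \eqref{eq:metric} bounds the information between $g$
and the sample by
\[
 Cn\mu_\ell\le CC_*^{-1-\alpha}S_\ell\le S_\ell/20.
\]
Lemma~\ref{lem:information} and \eqref{eq:corr} apply. Otherwise
$N=B(T\wedge K)/K\le c_1S_\ell$. Then $B\le KS_\ell$, so
\[
 B_0\le B^{1-1/(3\lambda)}\le K\ell\,m_\ell^{\lambda+2/3}
 \le r_\ell m_\ell^{3/4},
\]
and Corollary~\ref{cor:order} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:separation}]
If $B\le n^{1/(1+\alpha)}$, the second term of \eqref{eq:risk} dominates for
every $T$. The stated example meets the size condition for large $n$ when
$\gamma<1/\{C_2(1+\alpha)\}$.
\end{proof}

\section{Auxiliary bounds for untied networks}\label{app:aux}

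\noindent\textbf{Proof roadmap.}
We cut the experts into consecutive blocks and reveal, block by block, the
experts read by the query. To hide the query, we also reveal a sparse random
sample of experts. The posterior law of the table then does not depend on the
query (Lemma~\ref{lem:posterior}). Under this law, almost all entries of each
queried row are nearly uniform (Lemma~\ref{lem:known}). Revealing the whole of
the next block determines only a limited fraction of the entries
(Lemma~\ref{lem:rich}). Most queried rows are nearly independent of all the
others, whatever the encoding (Lemma~\ref{lem:bad}). An unknown entry therefore
sends the path to a nearly uniform state, for which the next block cannot have
been prepared. Appendix~\ref{app:lower} concludes that a block advances the
computation by a bounded number of hops on average.

\subsection{Blocks and views}

Fix constants $0<\sigma<\tau<1$, $\varepsilon,\rho\in(0,1)$, and
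$0<b<(1-\tau)\varepsilon\rho$. Let $m$ be sufficiently large in terms of these,
put $\eta=m^{-(\tau-\sigma)/3}$, and assume that
\begin{equation}\label{eq:standing}
 r\ge m^{40},\quad K\le m^{1/100},\quad K\log r\le m^\sigma,\quad
 Aw\le m^\sigma,\quad B_0\le rm^\sigma.
\end{equation}
Fix an untied architecture and a deterministic encoding $\theta=\theta(g)$.
Suppose that its experts are divided into $J\le K$ consecutive blocks, each of
at most $bS$ bits.

Draw four independent objects: a uniform table $g$; a uniform query $X$; a list
$Q$ as in Lemma~\ref{lem:pin}, with $k=\lceil r^{1/2}\rceil$ and
$L=\lceil r^{1/4}\rceil$; and a set $W^0$ that contains each expert index
independently with probability $1/m$. The list $Q$ has at most $4r^{3/4}$
members. Let $W$ be the union of $W^0$ and the indices read on $X$, and let
$W_j$ be its part in the first $j$ blocks. Define the \emph{views}
\begin{align*}
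 V_j&=(Q,g_Q,\theta_0,W_j,\theta_{W_j}),&&0\le j\le J,\\
 V_j^+&=(V_j,\text{ the contents of block }j+1),&&0\le j<J.
\end{align*}
There are at most $3K$ views, and $V_j$ determines $V_i$ for $i\le j$. For a
view $V$, let $\nu_V$ be the uniform law on the tables that produce the
recorded rows, dense part, and expert contents.

\begin{lemma}[Posterior law]\label{lem:posterior}
For each view $V$, the law of $g$ given $(X,V)$ is $\nu_V$. For $V=V_j^+$, this
remains true when $W_{j+1}$ is also given. The law of $(g,X,Q,W)$ has density
at most $m^A$ with respect to the law of $(g,X,Q,W^0)$.
\end{lemma}
\begin{proof}
Let $P_j$ be the set of indices read in the first $j$ blocks, and let $W_j^0$
be the corresponding part of $W^0$. Then
\[
 \Pr(W_j=U\mid g,X,Q)=\mathbf1\{P_j\subseteq U\}\,m^{|P_j|}\Pr(W_j^0=U).
\]
The right side is a function of $(X,U,\theta_0,\theta_U)$. Indeed, because
reads are increasing, we can run the network until it requests an index outside
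$U$, leaves block $j$, or stops. The right side is thus constant over the
tables consistent with the view, and Bayes' formula gives the first two claims.
The case $j=J$ gives the last.
\end{proof}

This is the only place where the order of the reads is used.

\subsection{Entries revealed by a view}

For each symbol $a$, define
\begin{align*}
 D_j(a)&=\{z:\text{the law of }g_a(z)\text{ under }\nu_{V_j}
 \text{ is more than }\eta\text{ from uniform}\},\\
 F_j(a)&=\{z:\nu_{V_j^+}\{g':g'_a(z)=g_a(z)\}\ge m^{-\tau}\},
\end{align*}
with $F_J(a)=\emptyset$. The first set contains the entries about which $V_j$
says anything appreciable. The second contains those whose true value is likely
once the whole next block is known.

\begin{lemma}[Few entries are known]\label{lem:known}
For all $j$ and $t$, $\E|D_j(a_t)|\le3\eta m^\tau$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:posterior}, the expected divergence from uniform of row $a_t$
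under $\nu_{V_j}$ is $I(g_{a_t};V_j\mid X)$. Given $(X,Q,W^0)$, the view is
determined by $Z=(g_Q,\theta_0,\theta_{W^0})$ and the contents read. The latter
contribute at most $Aw$ bits. The rows are independent, and $a_t$ is uniform
and independent of $(g,Q,W^0)$. Hence $Z$ contributes at most its expected
length divided by $r$. This gives
\[
 I(g_{a_t};V_j\mid X)\le Aw+\frac{4r^{3/4}m\log m+rm^\sigma+KS/m}{r}
 \le3m^\sigma.
\]
By Pinsker's inequality and Lemma~\ref{lem:perm}(ii), $\eta^2|D_j(a_t)|$ is at
most the divergence of the row. Finally, $m^\sigma\eta^{-2}=\eta m^\tau$.
\end{proof}

\begin{lemma}[Few rows are well covered by a block]\label{lem:rich}
For each $j<J$ there is a set $\cR_j\subseteq[r]$, depending only on $g$, such
that, for all $t$,
\[
 \Pr(|\cR_j|>\rho r)\le\eta,\qquad
 \Pr\{a_t\notin\cR_j,\ |F_j(a_t)|>\varepsilon m\}\le\eta.
\]
\end{lemma}
\begin{proof}
Given $g$, say that $(Q,W^0)$ exposes $a$ if $|F_j(a)|>\varepsilon m$ for at
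least one query. Let $\cR_j$ contain the symbols exposed with conditional
probability greater than $\eta$. The second bound follows because $(Q,W^0)$ is
independent of $(g,X)$.

For the first, draw $N_0=\lceil\eta^{-2}\rceil\le2m^{2/3}$ independent copies of
$(Q,W^0)$. Their sampled experts have at most $N_0KS/m$ bits in expectation.
With probability at least $3/4$ they have at most $m^{-1/10}S$ bits, and we
then call the copies small. A member of $\cR_j$ is exposed by no copy with
probability at most $e^{-1/\eta}$. So for any $g$ with $|\cR_j|>\rho r$, with
probability at least $1/2$ the copies are small and together expose at least
$(\rho-\eta)r$ symbols. It suffices to show, for fixed small copies, that so
many are exposed with probability at most $\eta/2$ over $g$.

Let $\zeta$ record $\theta_0$, block $j+1$, and the rows and experts sampled in
all the copies. It has at most $2^{(b+o(1))S}$ values. Given $\zeta$, the view
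$V_j^+$ is determined by the copy, the query, and the contents read. It thus has
at most $N_0m^2r^K2^{Aw}\le2^m$ possible values. Under each, an entry has at
most $m^\tau$ values of probability at least $m^{-\tau}$. Take a union over these
views and over the possible sets $F_j(a)$, and apply Lemma~\ref{lem:perm}(i). An
exposed row $g_a$ lies in a set determined by $(\zeta,a)$ whose uniform measure
is at most
\[
 4^m(em^{\tau-1})^{\varepsilon m}\le(4e)^mm^{-(1-\tau)\varepsilon m}.
\]
The rows are independent. A union bound over $\zeta$ and the exposed symbols
therefore bounds the required probability by
\[
 2^{(b+o(1))S}\,2^r\{(4e)^mm^{-(1-\tau)\varepsilon m}\}^{(\rho-\eta)r}
 =2^{-\{(1-\tau)\varepsilon\rho-b-o(1)\}S}\le\eta/2.\qedhere
\]
\end{proof}

\subsection{Near independence of the hops}

At either view $V\in\{V_j,V_j^+\}$, give symbol $a$ the \emph{label}
\[
 \Lambda_a=\big(g_a,\ F_j(a),\ (\mathbf1\{a\in\cR_i\})_{i<J}\big).
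\]
For a fixed value of $V$, this is a function of $g$ with at most $m^2$ bits.
Hop $t$ is \emph{good at} $V$ if
\[
 I_{\nu_V}\{g_{a_t};(\Lambda_{a_s})_{s\ne t}\}\le1/m.
\]
This property is determined by $(X,V)$. A hop is \emph{bad} if it fails to be
good at some view.

\begin{lemma}[Few hops are bad]\label{lem:bad}
For each integer $u\ge1$, the probability of at least $u$ bad hops is at most
$m^A2^Kr^{-u/8}+\eta$.
\end{lemma}
\begin{proof}
For each view, condition on its components other than $(Q,g_Q)$, and apply
Lemma~\ref{lem:pin}(ii) to the rows. This gives $\E\Delta(\nu_V)\le m^2/L$.
Thus $\sum_V\Delta(\nu_V)\le m^3/L$, except with probability $3K/m\le\eta$.
Define
\[
 \cl(U)=\big\{a:I_{\nu_V}\{g_a;(\Lambda_v)_{v\in U}\}>1/m
 \text{ for some view }V\big\}.
\]
This map preserves inclusion and depends only on $(g,Q,W)$. On the preceding
event, Lemma~\ref{lem:pin}(i) and Markov's inequality give
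\[
 |\cl(U)|\le rm\sum_V\{m^2|U|/k+\Delta(\nu_V)\}
 \le m^4(r^{1/2}|U|+r^{3/4}).
\]
This is \eqref{eq:closure} with $\Gamma=m^4$, and $22m^4K^2\le r^{1/8}$. Hop $t$
is bad exactly when $a_t\in\cl(\{a_s:s\ne t\})$. If $W$ is replaced by $W^0$,
the symbols become independent of $\cl$. By Lemma~\ref{lem:closure}, the event
that \eqref{eq:closure} holds and at least $u$ hops are bad then has probability
at most $2^Kr^{-u/8}$. Returning to $W$ costs a factor $m^A$, by
Lemma~\ref{lem:posterior}.
\end{proof}

We use goodness as follows. Condition on $(X,V)$, and suppose that hop $t$ is
good at $V$. To \emph{decouple} hop $t$ is to replace the joint law of
$g_{a_t}$ and the other hops' labels by the product of these two marginals. By
Pinsker's inequality, this changes probabilities by at most $m^{-1/2}\le\eta$.
The path is computed from the resulting $K$ permutations, so repeated symbols
cause no difficulty.

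Call hop $t$ \emph{$j$-blind} if $z_{t-1}\notin D_j(a_t)$. After decoupling it
at $V_j$, the other labels determine $z_{t-1}$. If the hop is $j$-blind, then
$z_t$ is within $\eta$ of uniform given those labels. So is every later state,
because the rows are bijections.

\begin{lemma}[Propagation of blindness]\label{lem:blind}
Outside an event of probability $CK^3\eta$, the following hold for all $j$ and
$t$.

\emph{(i)} Hop $t$ is $0$-blind.

\emph{(ii)} If hop $t$ is good at $V_j$ and $j$-blind, then every later hop is
$j$-blind.

\emph{(iii)} If $j<J$, $t<K$, hop $t$ is good at $V_j^+$, and
$z_{t-1}\notin F_j(a_t)$, then hop $t+1$ is $(j+1)$-blind.
\end{lemma}
\begin{proof}
Given $(g,Q,a_1,\ldots,a_K)$, the set $D_0(a_t)$ is fixed and $z_{t-1}$ is
uniform. So (i) fails with probability $\E|D_0(a_t)|/m$. For (ii), decoupling
shows that the conclusion fails at a given hop $s>t$ with probability at most
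$2\eta+\E|D_j(a_s)|/m$.

For (iii), condition on $(X,V_j^+,W_{j+1})$. This fixes $V_{j+1}$, and hence
$D=D_{j+1}(a_{t+1})$, while $g$ has law $\nu_{V_j^+}$. Decouple hop $t$ and
condition on the other labels. The event $z_{t-1}\notin F_j(a_t)$ now says that
$z_t$ takes a value of conditional probability less than $m^{-\tau}$. It occurs
together with $z_t\in D$ with probability at most $|D|m^{-\tau}$. So (iii) fails
with probability at most $\eta+m^{-\tau}\E|D|$.

By Lemma~\ref{lem:known}, each of these bounds is at most $5\eta$. There are
$O(K^3)$ choices of indices.
\end{proof}

\section{Proofs of the memory lower bounds}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:storage}}

\noindent\textbf{Step 1: Unrolling.}
Let $\theta(g)$ maximize the correlation. Placing $T$ copies of the experts one
after another gives an untied network with the same output, dense part, and
number of reads. Use Appendix~\ref{app:aux} with
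\[
 \sigma=3/4,\quad\tau=9/10,\quad\varepsilon=1/4,\quad\rho=16^{-48},\quad
 b=\rho/50.
\]
Then $\eta=m^{-1/20}$. The experts fit in $J$ blocks, where
$1\le J\le1+2TB/(bS)$. If $J+1>K/16$, the right side of \eqref{eq:storage}
exceeds one for a sufficiently small absolute $c$. Assume therefore that
$J+1\le K/16$.

\noindent\textbf{Step 2: A regular event.}
Call an outcome regular if it has the following properties.
\begin{itemize}
\item[(a)] The conclusions of Lemma~\ref{lem:blind} hold.
\item[(b)] Fewer than $K/48$ hops are bad.
\item[(c)] Whenever $a_t\notin\cR_j$, we have $|F_j(a_t)|\le m/4$.
\item[(d)] For every nondecreasing map $j:[K]\to\{0,\ldots,J-1\}$, fewer than
$K/48$ hops have $a_t\in\cR_{j(t)}$.
\end{itemize}
Assumption~\ref{ass:sparse} gives $m^A\le r^{K/1000}$. By Lemma~\ref{lem:bad},
(b) fails with probability at most $2^Kr^{K/1000-K/384}+\eta\le2\eta$.
Lemma~\ref{lem:rich} controls (c). For (d), condition on a table with
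$|\cR_j|\le\rho r$ for all $j$. The symbols are independent and uniform, and
there are at most $4^K$ nondecreasing maps. The failure probability is thus at
most $4^K2^K\rho^{K/48}=2^{-K}$. Altogether, an outcome is regular except with
probability $2^{-K}+CK^3\eta$.

\noindent\textbf{Step 3: The frontier.}
Let $\psi_j$ be the first odd hop that is good at $V_i$ and $i$-blind for every
$i\le j$. Put $\psi_j=\infty$ if there is none. Then
$\psi_0\le\cdots\le\psi_J$. Given $(X,V_j)$, the event $\{\psi_j=t\}$ depends
only on $z_0,\ldots,z_{t-1}$.

The output is determined by $(X,V_J)$. Condition on this pair, and decouple an
odd hop $t$ that is good at $V_J$. On $\{\psi_J=t\}$, the state $z_K$ is then
within $\eta$ of uniform, so $f_g(X)$ has mean at most $2\eta$ in absolute
value when $y\ne0$. Summing over $t$ gives
\begin{equation}\label{eq:frontier}
 \E f_\theta(X)f_g(X)\le\Pr(\psi_J=\infty)+CK\eta.
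\end{equation}

\noindent\textbf{Step 4: Progress within one block.}
For $j<J$ and odd $t<K$, let $\xi_{j,t}$ be the indicator that hop $t$ is good
at $V_j$ and $j$-blind, that $|F_j(a_{t+1})|\le m/4$, and that
$z_t\in F_j(a_{t+1})$. Put
\[
 Z_j=\max_{1\le s\le K}\ \sum_{t\text{ odd},\ \psi_j\le t<s}
 (\xi_{j,t}-\tfrac12),
\]
where an empty sum is zero.

Condition on $(X,V_j)$, and let $\mathcal O$ be the set of odd hops that are
good at $V_j$. Make the rows of these hops independent of each other and of the
joint labels of all remaining hops, keeping these marginals. By the chain rule,
the divergence of the true law from this product is at most $K/m$. Probabilities
therefore change by at most $(K/m)^{1/2}\le\eta$.

Under the product law, reveal the labels outside $\mathcal O$ first, and then
the rows in $\mathcal O$ in order. Just before an odd hop $t$, we know
$z_{t-1}$, the set $F_j(a_{t+1})$, and whether $\psi_j\le t$. The conditional
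probability that $\xi_{j,t}=1$ is at most $1/4+\eta\le1/3$. Hence
$4^{\xi_{j,t}-1/2}$ has conditional mean at most one. The maximal inequality for
nonnegative supermartingales gives $\Pr(Z_j\ge x)\le4^{-x}$. Since $Z_j\le K$,
under the true law
\begin{equation}\label{eq:block}
 \E(Z_j-x)_+\le4^{-x}+K\eta,\qquad x\ge0.
\end{equation}

\noindent\textbf{Step 5: Counting hops.}
Suppose that the outcome is regular and $\psi_J=\infty$. There are at least
$K/2-1$ odd $t$ with $t+2\le K$. Discard those for which one of $t,t+1,t+2$ is
bad. By (b), this removes at most $K/24$ of them. Each remaining $t$ is at least
$\psi_0$, by Lemma~\ref{lem:blind}(i). It therefore satisfies
$\psi_j\le t<\psi_{j+1}$ for a unique $j<J$, which is nondecreasing in $t$.
Discard the at most $J$ indices with $t+2\ge\psi_{j+1}$. Discard also those with
$a_{t+1}\in\cR_j$, of which there are at most $K/48$ by (d). At least
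\[
 K/2-1-K/24-J-K/48\ge3K/8
\]
indices remain.

Consider one of them. By Lemma~\ref{lem:blind}(ii), applied at $\psi_j$, hops
$t$ and $t+2$ are $i$-blind for every $i\le j$. Hop $t+2$ is good at all views
and precedes $\psi_{j+1}$, so it is not $(j+1)$-blind.
Lemma~\ref{lem:blind}(iii), applied to hop $t+1$, forces
$z_t\in F_j(a_{t+1})$. With (c), this shows that $\xi_{j,t}=1$.

The intervals $[\psi_j,\psi_{j+1})$ are disjoint and together contain at most
$K/2$ odd indices below $K$. Thus $\sum_jZ_j\ge3K/8-K/4=K/8$, and
\[
 \sum_{j<J}\{Z_j-K/(16J)\}_+\ge K/16.
\]
Markov's inequality, \eqref{eq:block}, and $16J\le K$ now give
\[
 \Pr(\psi_J=\infty)\le4^{-K/(16J)}+2^{-K}+CK^3\eta.
\]
Since $K^3\eta\le m^{-1/50}$ and $J\le(2/b)(1+TB/S)$, substitution in
\eqref{eq:frontier} proves \eqref{eq:storage}.\qed

\subsection{Proof of Theorem~\ref{thm:constant}(i)}

Put $J=\lceil K/2\rceil$. The experts fit in $J$ blocks of at most $bS$ bits,
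for a fixed $b<1$. Choose $\tau$ near zero and $\varepsilon,\rho$ near one so
that $b<(1-\tau)\varepsilon\rho$, and put $\sigma=\tau/2$. Then
\eqref{eq:standing} holds for large $m$. Appendix~\ref{app:aux} applies, since
it does not use the form of the output. By Lemma~\ref{lem:bad} with $u=1$, no
hop is bad with probability $1-o(1)$.

Let $\mathcal N$ be the event that $a_{2i+1}\notin\cR_i$ for all $0\le i<J$. By
Lemma~\ref{lem:rich}, $\Pr(\mathcal N)\ge(1-\rho)^J-o(1)$. On $\mathcal N$, all
the sets $F_i(a_{2i+1})$ have size at most $\varepsilon m$, except with
probability $o(1)$. Define
\[
 \mathcal E_j=\mathcal N\cap\{z_{2j}\notin F_j(a_{2j+1})\},\qquad0\le j<J.
\]
The uniform state $z_0$ is independent of $\mathcal N$ and $F_0(a_1)$ jointly.
Hence $\Pr(\mathcal E_0)\ge(1-\varepsilon)\Pr(\mathcal N)-o(1)$.

Let $1\le j<J$. By Lemma~\ref{lem:blind}(iii), hop $2j$ is $j$-blind on
$\mathcal E_{j-1}$, except with probability $o(1)$. Decouple this hop at $V_j$.
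The other labels determine $\mathcal N$, the set $F_j(a_{2j+1})$, and whether
the hop is $j$-blind. When it is, $z_{2j}$ is within $\eta$ of uniform.
Therefore
\[
 \Pr(\mathcal E_j)\ge(1-\varepsilon)
 \Pr(\mathcal N,\ \text{hop }2j\text{ is }j\text{-blind})-o(1)
 \ge(1-\varepsilon)\Pr(\mathcal E_{j-1})-o(1).
\]
It follows that
$\Pr(\mathcal E_{J-1})\ge\{(1-\varepsilon)(1-\rho)\}^J-o(1)$.

It remains to show that $\mathcal E_{J-1}$ and a correct output occur together
with probability $o(1)$. If $K$ is odd, then $\mathcal E_{J-1}$ implies
$z_{K-1}\notin F_{J-1}(a_K)$. The output $\widehat z$ is determined by
$(X,V_{J-1}^+)$. The proof of Lemma~\ref{lem:blind}(iii), with
$D=\{\widehat z\}$, bounds the probability by $m^{-\tau}+o(1)$. If $K$ is even,
then hop $K=2J$ is $J$-blind on $\mathcal E_{J-1}$, except with probability
$o(1)$. Decoupling it at $V_J$ bounds the probability by $1/m+o(1)$.\qed

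\end{document}
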